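# TIGHT SYNCHRONIZATION BOUNDS FOR SHARDS THAT APPROXIMATE THE GLOBAL OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted data sharding aims to give each node an objective whose values are close to those of the global objective. We determine how many synchronization rounds this guarantee can save. Suppose an even number of nodes hold $L$-smooth objectives, each within $\delta$ of their average on all of $\mathbb R^d$. We consider randomized algorithms with $R$ rounds and any finite budget of local queries, in the worst case over the dimension. For convex objectives with a global minimizer of norm at most $B$, the optimal error $\mathcal E_R$ satisfies
$$\frac{(R-1)^2}{2LB^2}\le \frac1{\mathcal E_R}-\frac1\delta\le\frac{8(R+1)^2}{LB^2}.$$
For strongly convex objectives with condition number $\kappa\ge4$, it is $\Theta\big(\delta(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^{2R}\big)$, so shard accuracy has no effect on the linear rate. Both lower bounds allow exact local proximal steps. For nonconvex objectives with initial gap $\Delta$, gradient queries and $R\ge2$, the optimal squared gradient norm is $\Theta(\min\{L\delta,L\Delta/R\})$. With two nodes it equals exactly $2L\delta$ until $R$ is of order $\Delta/\delta$.

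## 1 INTRODUCTION

Periodic synchronization saves communication by letting each node optimize its own data for many steps. Its accuracy is limited by the differences between local objectives. Anonymous (2027), which we call the source paper, reduces these differences by choosing the data. Each node receives a weighted shard whose objective is within a factor $1\pm\epsilon$ of the global objective $F$ on a local region. The proof gives additive error $\delta=m\epsilon$, where $m$ is the minimum of $F$ on a ball containing that region. This error is converted into a squared gradient discrepancy of $8L\delta$ and passed to an analysis of momentum Local SGD (Yu et al., 2019).

**The conversion might discard most of the information in the guarantee.** Closeness of values is a stronger assumption than the gradient bound it implies. For least squares it is far stronger, since a $(1\pm\epsilon)$-approximation on $\mathbb R^d$ has a Hessian within the same factor. Preconditioning with that Hessian contracts the error by $O(\epsilon)$ per round, whatever the condition number (Rokhlin & Tygert, 2008). Existing lower bounds compare gradients or Hessians across nodes (Arjevani & Shamir, 2015; Patel et al., 2022; 2024; 2026), and do not rule out such a gain for general losses. We therefore ask: *How many synchronization rounds can an accurate local objective save?*

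### 1.1 Challenges and Contributions

The usual hard instance is a chain whose odd links belong to one node and whose even links belong to another. **Two obstacles prevent its use here.** First, the difference between the two objectives is unbounded, or grows with the length of the chain. Second, convex functions at bounded distance have the same growth in every direction. A node may therefore learn its partner's links by querying far-away points. The task is:

*Construct objectives that are uniformly close everywhere, while each remains exactly flat in a direction that only the other can reveal.*

For convex objectives, we smooth two linear functions on the simplex of decreasing sequences. They are close because the decrements have bounded total, however long the chain is. For nonconvex objectives, we cancel only the link at the frontier of the chain, using the extremal function of Landau's inequality.

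Together with matching algorithms, these instances give the minimax rates in the abstract. A single round of local optimization reaches an accuracy determined by $\delta$. In the worst case, improving substantially on that accuracy takes as many rounds, in order, as a method that ignores the similarity of the nodes.

Our results concern what follows from the approximation guarantee. We do not claim that the source paper's sampler is likely to produce our hard shards. Any improvement beyond our bounds must use a further property of that sampler or of the losses.

## 2 PRELIMINARIES

There are $K$ nodes, with $K$ even. Node $k$ holds $F^k:\mathbb R^d\to\mathbb R$. Write $F=\frac1K\sum_kF^k$ and $F^*=\inf F$, and let $\delta>0$.

**Assumption 2.1** (Objective approximation)**.** Each $F^k$ has an $L$-Lipschitz gradient, and $|F^k(\theta)-F(\theta)|\le\delta$ for all $\theta\in\mathbb R^d$.

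**Algorithms.** In each of $R\ge1$ rounds, every node makes at most $Q$ adaptive queries to its own objective and then broadcasts everything it has seen. The output $\hat\theta$ is any function of the full transcript and a shared random seed. A *gradient query* returns $F^k(\theta)$ and $\nabla F^k(\theta)$. In the convex settings we also allow *proximal queries*, which return
$$\operatorname{prox}_{\gamma F^k}(v)=\arg\min_\theta\Big\{F^k(\theta)+\tfrac1{2\gamma}\|\theta-v\|^2\Big\}.$$
Under strong convexity, $\gamma=\infty$ is allowed. The model covers Local SGD, momentum, Adam, control variates and outer optimizers.

**Minimax errors.** We take the infimum over finite $Q$ and over algorithms of the supremum over $d$ and over instances satisfying Assumption 2.1. This defines three quantities.

- $\mathcal E_R$ measures $\mathbb EF(\hat\theta)-F^*$ when each $F^k$ is convex and $F$ has a minimizer of norm at most $B$.
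- $\mathcal E_R^{\rm sc}$ measures the same error when each $F^k$ is $\mu$-strongly convex. Put $\kappa=L/\mu$.
- $\mathcal G_R$ measures $\mathbb E\|\nabla F(\hat\theta)\|^2$ when $F(0)-F^*\le\Delta$, with gradient queries only.

**Relation to weighted shards.** Our hard instances use two objectives $G_0,G_1$, each held by half of the nodes. Given $\epsilon\in(0,1)$, add a common constant so that $F^*=\delta/\epsilon$. Both objectives are then nonnegative $(1\pm\epsilon)$-approximations of $F$ on all of $\mathbb R^d$. They are realized by disjoint shards with weights $K$, in a dataset where half of the samples have each loss. Swapping the two types by a fair coin makes every shard unbiased.

All our lower bounds also permit resharding between these two objectives. Before each round, any node may be handed either one, by any rule based on the transcript and the seed.

## 3 LIMITS OF OBJECTIVE APPROXIMATION

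Our instances depend on a uniformly random orthonormal frame $U=(u_1,\dots,u_J)$ in $\mathbb R^d$. Call the pair $(G_0,G_1)$ *$(c,\rho)$-hiding* if the following holds for every level $0\le s<J$.

> Each query to $G_{s\bmod 2}$ has a surrogate answer and a witness point $\omega$ with $\|\omega\|\le\rho$. Both depend only on the query, $s$ and $u_1,\dots,u_s$. The surrogate answer is correct whenever $|\langle u_j,\omega\rangle|\le c$ for all $j>s$.

**Lemma 3.1** (One direction per round)**.** *For a $(c,\rho)$-hiding pair with $R<J<d$, the output of any algorithm satisfies*
$$|\langle u_j,\hat\theta\rangle|\le c\max\{1,\|\hat\theta\|/\rho\}\qquad\text{for all }j>R,$$
*except with probability $2J(KRQ+1)e^{-(d-J)c^2/(2\rho^2)}$.*

The proof is the random rotation argument of Woodworth & Srebro (2016); see Section B.1. With the other parameters fixed, dimension $O(\log Q)$ suffices.

### 3.1 Convex Objectives

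Fix $a,\lambda,c>0$, $\mu\ge0$ and weights $w_1,\dots,w_J\in[0,\delta/a]$. Choose $\rho\ge a\sqrt J$ with $\lambda\rho^2\ge6\delta$. Throughout this construction, vectors in $\mathbb R^J$ are given a fixed zeroth coordinate equal to $a$. For $p\in\{0,1\}$, define
$$\mathcal M=\{y\in\mathbb R^J: a\ge y_1\ge\dots\ge y_J\ge0\},\qquad \ell_p(y)=2\sum_{j\equiv p\ (\mathrm{mod}\ 2)}w_j(y_{j-1}-y_j).$$
For $\|z\|\le\rho$, let
$$h_p(z)=\min\{\ell_p(y):y\in\mathcal M,\ \|U^\top z-y\|_\infty\le c\}.$$
Set $h_p(z)=+\infty$ if no such $y$ exists or if $\|z\|>\rho$. The local objectives are
$$G_p(\theta)=\min_z\Big\{h_p(z)+\frac\lambda2\|\theta-z\|^2\Big\}+\frac\mu2\|\theta\|^2.\tag{1}$$

**Lemma 3.2** (Close but hiding)**.** *The functions (1) are $\mu$-strongly convex, $(\lambda+\mu)$-smooth and within $\delta$ of their average everywhere. They are $(c,\rho)$-hiding for gradient and proximal queries.*

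Closeness holds because $0\le\ell_p\le2\delta$ on $\mathcal M$. Hiding holds because truncating a decreasing sequence moves all later decrements onto one link, and one of the two objectives does not charge for that link. Constant weights and geometric weights give the next two lower bounds. Complete proofs are in Sections B.2 and B.4.

**Theorem 3.3** (Convex objectives)**.** *For every $R\ge1$,*
$$\Big(\frac1\delta+\frac{8(R+1)^2}{LB^2}\Big)^{-1}\le\mathcal E_R\le\Big(\frac1\delta+\frac{(R-1)^2}{2LB^2}\Big)^{-1}.$$

**Comparison with one-shot averaging.** Averaging the local solutions once achieves error $\delta$. By Theorem 3.3, this is optimal up to a factor $1-o(1)$ whenever $R+1=o(\sqrt{LB^2/\delta})$. Reaching $\delta/2$ requires $R+1\ge\sqrt{LB^2/(8\delta)}$. Accelerated gradient descent reaches that accuracy in the same order of rounds without any similarity.

**Theorem 3.4** (Strongly convex objectives)**.** *Let $\kappa\ge4$ and $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. There is a universal constant $C_0$ such that, for every $R\ge1$,*
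$$\tfrac18\,\delta q^{2R}\le\mathcal E_R^{\rm sc}\le C_0\,\delta q^{2R}.$$

*Remark* 3.5 (Preconditioning). The rate $q^2$ is also attainable for unrelated local objectives (Pathak & Wainwright, 2020). After the shift of Section 2, the hard shards are $(1\pm\epsilon)$-approximations and the relative error is at least $\epsilon q^{2R}/8$. Thus the preconditioning effect of least-squares coresets does not extend to smooth strongly convex losses, for any $\epsilon>0$.

### 3.2 Nonconvex Objectives

We next turn to the setting of the source paper's convergence theorem.

**Theorem 3.6** (An exact plateau)**.** *There is a universal constant $c_0>0$ such that, for every $R\ge2$,*
$$\min\Big\{2L\delta,\ \frac{c_0L\Delta}{R+1}\Big\}\le\mathcal G_R\le\min\Big\{\frac{R}{R-1}\,2L\delta,\ \frac{2L\Delta}{R}\Big\}.$$
*For $K=2$, the bounds hold for all $R\ge1$ without the factor $R/(R-1)$. In that case $\mathcal G_R=2L\delta$ whenever $2\le R+1\le c_0\Delta/(2\delta)$.*

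The proof adds a bounded correction to a chain of the type introduced by Carmon et al. (2020). To obtain the constant $2$, the correction must use the entire curvature budget. We show that the mixed second derivatives vanish fast enough near the points where it does so. Details are in Sections B.3 and B.4.

**Consequence for synchronization intervals.** Theorem 3.4 of the source paper requires $\eta H=O(1/L)$, where $\eta$ is the learning rate and $H$ the synchronization interval. Its leading term therefore decays no faster than $1/R$. Theorem 3.6 shows that, for any target $\xi<2Lm\epsilon$, every algorithm needs $R+1\ge c_0L\Delta/\xi$ in the worst case. Longer intervals and different optimizers cannot avoid this. For a target $\xi>2Lm\epsilon$, under Assumption 2.1, a number of rounds depending only on $\xi/(Lm\epsilon)$ suffices.

*Remark* 3.7 (Global local search). Some limit on local computation is necessary. A global minimizer of $F^1$ has $F$-gap at most $2\delta$. Gradient descent from that point would give $4L\delta/(R-1)$, so Theorem 3.6 fails if nodes have a global minimization oracle.

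## 4 MATCHING ALGORITHMS AND OVERHEAD

The upper bounds combine a local solve with standard refinement methods. Section B.4 specifies the parameters.

**Algorithm 1** Local Solve and Global Refinement

1. **Local solve.** In the convex settings, node $k$ computes $\theta_k=\operatorname{prox}_{\gamma F^k}(0)$ with $\gamma$ large or infinite. In the nonconvex setting, node 1 finds an almost stationary point of $F^1$.
2. **Refinement.**
   - *Convex:* run accelerated gradient descent, starting its main sequence at the average of the $\theta_k$.
   - *Strongly convex:* run Peaceman–Rachford splitting from the $\theta_k$, then take $\lceil\sqrt\kappa\rceil$ accelerated steps.
   - *Nonconvex:* follow normalized ascent and descent of $F$, and return the point with the smallest observed gradient. Use plain gradient descent instead if its bound is smaller.

**Overhead.** Each node sends at most two vectors per round. After the first round, it makes at most two queries per round. The unrestricted messages allowed in the lower bounds are not needed.

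## 5 CONCLUSION

In the dimension-free worst case, objective approximation determines the accuracy of the first local solve and does not improve the order of convergence after it. The gains observed for stratified sharding may well come from other properties, such as reduced sampling variance or similar curvature. Odd numbers of nodes, fixed dimension, and the exact coefficient of $R^2$ in Theorem 3.3 are not settled here.

## A Additional Related Work

**Lower bounds under similarity.** Arjevani & Shamir (2015) treat unrelated objectives and quadratics with similar coefficients, for a span-type class of algorithms. Patel et al. (2024) prove the $LB^2/R^2$ bound for zero-respecting algorithms even when nodes share a minimizer. Patel et al. (2022) give nonconvex bounds under first- and second-order heterogeneity. Patel et al. (2026) give convex lower bounds specific to Local SGD. Assumption 2.1 implies bounded gradient heterogeneity but does not follow from it, so these results do not imply ours. We know of no earlier minimax round bounds under closeness of objective values.

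**Proof techniques.** Alternating links appear in Arjevani & Shamir (2015) and Woodworth & Srebro (2016). The latter also use flat regions and random rotations against proximal oracles. Smoothing a function defined on a simplex is related to Drori (2017), and the geometric minimizer follows Nesterov (2004). The nonconvex instance adapts the chain of Carmon et al. (2020), the frontier gate of Arjevani et al. (2023), and the extremal function of Landau (1913). Our additions are the alternating linear functions on $\mathcal M$ and the bounded correction with exact curvature.

## B Proofs

### B.1 Hiding

**Proof of Lemma 3.1.** Fix the seed and consider a surrogate execution. In round $r$, a node holding $G_p$ receives surrogate answers at the level $s\in\{r-1,r\}$ with $s\equiv p\pmod 2$.

By induction, the transcript through round $r$ depends only on $u_1,\dots,u_r$. Within a round, a node sees only earlier rounds and its own answers. Its type and level are determined by the earlier rounds, and its level-$s$ witnesses depend only on $u_1,\dots,u_s$. Treat the projection of the output onto the ball of radius $\rho$ as one more witness, of level $R$.

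Given $u_1,\dots,u_s$, each later $u_j$ is uniform on the unit sphere of a $(d-s)$-dimensional subspace. The spherical cap bound (Ball, 1997) gives
$$\Pr(|\langle u_j,\omega\rangle|>c)\le2e^{-(d-J)c^2/(2\rho^2)}.$$
Take a union bound over at most $KRQ+1$ witnesses and $J$ directions. Outside the resulting event, every surrogate answer is correct, so the two executions coincide by induction on the queries. The condition on the last witness is the claim. □

Below, we let $d\to\infty$ with all other parameters fixed, so that the failure probability vanishes. Errors are nonnegative, and a lower bound on the expected error over $U$ holds for some fixed $U$.

### B.2 Convex Lower Bounds

**Proof of Lemma 3.2.** Each $h_p$ is a partial minimum of an affine function over a nonempty compact convex set, so it is proper, closed and convex. Its Moreau envelope is convex and $\lambda$-smooth, with gradient $\lambda(\theta-z)$ at the minimizer $z$ in (1). This gives the first two properties.

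On $\mathcal M$, the decrements are nonnegative and sum to at most $a$, so $0\le\ell_p\le2\delta$. Both minimizations have the same feasible set. Hence $|G_0-G_1|\le2\delta$, and each function is within $\delta$ of the average.

For hiding, let $s\equiv p\pmod2$ with $s<J$. Define $h_p^s$ like $h_p$, except that we require $y_j=0$ for $j>s$ and impose $|\langle u_j,z\rangle-y_j|\le c$ only for $j\le s$. This function depends only on $u_1,\dots,u_s$.

Setting the coordinates of $y\in\mathcal M$ after $s$ to zero keeps $y$ in $\mathcal M$. Links $j\le s$ are unchanged, link $s+1$ does not occur in $\ell_p$, and later links become zero. Thus $h_p^s\le h_p$ everywhere. If $|\langle u_j,z\rangle|\le c$ for all $j>s$, every $y$ feasible for $h_p^s(z)$ is feasible for $h_p(z)$, so equality holds at $z$.

A gradient query is answered by minimizing over $z$ in (1). A proximal query is answered by a strongly convex joint minimization over $(\theta,z)$. Define the surrogate by using $h_p^s$ in place of $h_p$, and let the witness be the optimal $z$. If the witness condition holds, the true objective equals the surrogate objective at its minimizer and is at least as large elsewhere. The minimizer and the value are therefore the same. □

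**Two estimates.** Let $\xi_p=\nabla\ell_p$. Each coordinate occurs in at most one link of parity $p$, so $\|\xi_p\|_\infty\le2\max_jw_j$. For $x=U^\top\theta$ and feasible $(y,z)$,
$$\ell_p(y)+\frac\lambda2\|\theta-z\|^2\ge\ell_p(x)-c\|\xi_p\|_1-\|\xi_p\|\|\theta-z\|+\frac\lambda2\|\theta-z\|^2.$$
The last two terms sum to at least $-\|\xi_p\|^2/(2\lambda)$. Averaging over $p$ gives
$$F(\theta)\ge\Lambda(x)-\frac{2Jc\delta}{a},\qquad \Lambda(x):=\sum_{j=1}^Jw_j(x_{j-1}-x_j)+\frac\mu2\|x\|^2-\frac{\|\xi_0\|^2+\|\xi_1\|^2}{4\lambda}.\tag{2}$$

Next, $F^*\le F(0)\le2\delta$, whereas $F(\theta)\ge\lambda\rho^2/2\ge3\delta$ for $\|\theta\|>2\rho$. By Lemma 3.1, with probability tending to one, either the error is at least $\delta$ or $x=U^\top\hat\theta$ satisfies
$$|x_j|\le2c\quad\text{for all }j>R.\tag{3}$$
Both claimed lower bounds are at most $\delta$, so it suffices to consider (3).

**Proof of the lower bound in Theorem 3.3.** Take $J=R+1$, $\mu=0$, $\lambda=L$, $a=B/\sqrt J$ and $w_j=\delta'/a$, where $0<\delta'\le\delta$. Both objectives are nonnegative. They vanish at $a\sum_ju_j$, which has norm $B$, so $F^*=0$.

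The sum in (2) telescopes to $\delta'(1-x_J/a)$, and $\|\xi_p\|^2\le4J\delta'^2/a^2$. Using (3) and letting $c\to0$,
$$\mathcal E_R\ge\delta'-\alpha\delta'^2,\qquad\alpha=\frac{2J^2}{LB^2}.$$
If $\alpha\delta\le1/2$, take $\delta'=\delta$ and use $(1-t)(1+4t)\ge1$ for $0\le t\le1/2$. Otherwise take $\delta'=1/(2\alpha)$, which gives $1/(4\alpha)$. In both cases $\mathcal E_R\ge(1/\delta+4\alpha)^{-1}$. □

**Proof of the lower bound in Theorem 3.4.** Take any $J>R$, and set
$$\lambda=L-\mu,\qquad a^2=\frac{\delta(1-q)}{\mu q},\qquad w_j=\frac{\mu aq^j}{1-q},\qquad x_j^\circ=aq^j.$$
Then $w_j\le w_1=\delta/a$. The identity $(1-q)^2/q=4/(\kappa-1)$ gives
$$x^\circ_{j-1}-x^\circ_j=4w_j/\lambda.\tag{4}$$

Let $y^p=x^\circ-\xi_p/\lambda$. By (4), for each link $j\equiv p$, this replaces coordinates $j-1$ and $j$ by their mean, except that coordinate zero stays fixed. The sequence remains nonincreasing and nonnegative, so $y^p\in\mathcal M$. Also $\|Uy^p\|\le\rho$. Using $z=Uy^p$ in (1),
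$$G_p(Ux^\circ)\le\ell_p(x^\circ)-\frac{\|\xi_p\|^2}{2\lambda}+\frac\mu2\|x^\circ\|^2.$$
Averaging gives $F^*\le\Lambda(x^\circ)$.

Since $w_j-w_{j+1}=\mu x_j^\circ$ for $j<J$, we have $\nabla\Lambda(x^\circ)=-qw_Je_J$. Therefore
$$\Lambda(x)-\Lambda(x^\circ)=qw_J(x_J^\circ-x_J)+\frac\mu2\|x-x^\circ\|^2.$$
Apply (2) and (3), let $c\to0$, and then let $J\to\infty$. We obtain
$$\mathcal E_R^{\rm sc}\ge\frac\mu2\sum_{j>R}a^2q^{2j}=\frac{\delta q^{2R+1}}{2(1+q)}\ge\frac18\delta q^{2R},$$
where the last step uses $q\ge1/3$. □

### B.3 Nonconvex Lower Bound

We use the standard self-bounding inequality: if $f\ge0$ has a $C$-Lipschitz gradient on the whole space, then $\|\nabla f\|^2\le2Cf$.

**The chain.** Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\phi:\mathbb R\to[0,4]$. Require $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$. Require $\phi'$ to have compact support and to equal $1$ on $[-1,1]$. Put $\Psi(t)=\psi(|t|)$ and $J=R+1$. For $x\in\mathbb R^J$, now with $x_0=1$, define
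$$\Phi(x)=\sum_{j=1}^J\big[\psi(-x_{j-1})\phi(-x_j)-\psi(x_{j-1})\phi(x_j)\big].$$
Then $|\Phi|\le4J$ and $\Phi(0)\le0$. Every term of every partial derivative is nonpositive. If $|x_J|<1$ and $j$ is the first index with $|x_j|<1$, then $|x_{j-1}|\ge1$, and so
$$\partial_j\Phi(x)\le-1.\tag{5}$$
Moreover, for every $j$,
$$\partial_j\Phi(x)=-\Psi(x_{j-1})\quad\text{when }|x_j|\le1/2.\tag{6}$$

**The gates.** Define
$$b_j(x)=\sum_{i\ge j}\Psi(2x_i),\qquad A_j(x)=\Psi(x_{j-1})\big(1-\psi(b_j(x))\big)\in[0,1].$$
If $A_j(x)>0$, then $|x_{j-1}|>1/2$ and $|x_i|<1/2$ for all $i\ge j$. Hence at most one gate is positive at any point. All derivatives of $A_j$ vanish where $A_j=0$, because $\psi$ is flat wherever it equals $0$ or $1$.

Self-bounding for $\Psi$ gives $\|\nabla b_j\|^2=O(b_j)$, and $\nabla^2b_j$ is diagonal with bounded entries. The derivatives of $\psi$ vanish at $b_j$ unless $b_j\le1$. So $\psi(b_j)$ has gradient and Hessian bounded independently of $J$. The Hessian of $\Phi$ is tridiagonal with bounded entries. Thus one universal constant $C$ bounds $|\Psi''|$, $\|\nabla^2A_j\|$ and $\|\nabla^2\Phi\|$.

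**The correction.** Let $\tau=\min\{1/8,1/(3C)\}$ and $0<c<1/24$. Take the trapezoid that equals $1$ on $[-2c,2c]$ and falls linearly to zero at $\pm(2c+\tau)$. Convolve it with an even smooth probability density supported in $[-c,c]$, and let $\sigma$ be the odd antiderivative. Then
$$0\le\sigma'\le1,\qquad|\sigma''|\le1/\tau,\qquad|\sigma|\le\tau/2+2c\le1.$$
Also $\sigma(t)=t$ for $|t|\le c$, and $\sigma$ is locally constant for $|t|\ge1/4$. Define
$$\Phi_p(x)=\Phi(x)+(-1)^p\sum_{j=1}^J(-1)^{j-1}A_j(x)\sigma(x_j).$$
The two functions average to $\Phi$, and $|\Phi_p-\Phi|\le\tau/2+2c$.

*Claim* 1. $\|\nabla^2\Phi_p\|\le1/\tau$ everywhere.

*Proof.* If no gate is positive, or the positive gate $A_j$ has $|x_j|\ge1/4$, the norm is at most $2C\le1/\tau$.

Otherwise $A:=A_j(x)>0$ and $|x_j|<1/4$. Near $x$, the gate does not depend on $x_j$, and (6) gives
$$\partial_j\Phi_p=-\Psi(x_{j-1})\pm A_j\sigma'(x_j).$$
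The $(j,j)$ entry of the Hessian thus has absolute value at most $A/\tau$. Let $v$ be the rest of column $j$. Apply self-bounding to $1-\Psi$ and to $1-A_j$, and use $A\le\Psi(x_{j-1})$. This gives
$$\|v\|\le|\Psi'(x_{j-1})|+\|\nabla A_j\|\le2\sqrt{2C(1-A)}.$$
The remaining block is a submatrix of $\nabla^2\Phi\pm\sigma(x_j)\nabla^2A_j$, so its norm is at most $2C$. On a unit vector with $j$th coordinate $t$ and remaining part $y$, the quadratic form has absolute value at most
$$\frac A\tau t^2+2|t|\|v\|\|y\|+2C\|y\|^2\le\frac A\tau t^2+\frac{1-A}\tau t^2+(8C\tau+2C)\|y\|^2\le\frac1\tau.$$
□

*Claim* 2. If $s\equiv p\pmod2$ and $s<J$, then $\Phi_p$ does not depend on $x_{s+1},\dots,x_J$ in the region where these coordinates lie in $[-c,c]$.

*Proof.* In this region, links and gates with index at least $s+2$ vanish. Links and correction terms with index at most $s$ do not depend on these coordinates. Link $s+1$ equals $-\Psi(x_s)x_{s+1}$ plus a function of $x_s$. Its correction term is $+\Psi(x_s)x_{s+1}$, which cancels the dependence. □

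**Proof of the lower bound in Theorem 3.6.** To handle distant queries, put
$$G_p(\theta)=\big(1-\psi(\|\theta\|/\rho)\big)\Phi_p(U^\top\theta)+V(\theta),\qquad V(\theta)=\sqrt\rho\int_0^{\|\theta\|}\psi(2t/\rho)\,dt.$$
Let $G$ be their average. Below, $o(1)$ refers to $\rho\to\infty$ with $J$ fixed, uniformly in $d$.

The values and gradients of $\Phi_p$ are bounded in terms of $J$, and $\|\nabla^2V\|=O(\rho^{-1/2})$. By Claim 1, $G_p$ is $L_0$-smooth with $L_0=1/\tau+o(1)$. Also $|G_p-G|\le\delta_0:=\tau/2+2c$. Since $V\ge0$ and $V(0)=0$, we have $G(0)-\inf G\le4J$.

The pair is $(c,\rho)$-hiding. For $\|\theta\|>\rho$, the answer does not depend on $U$, and the witness is $0$. Otherwise the witness is $\theta$, and the surrogate replaces the coordinates of $U^\top\theta$ after $s$ by zero. Claim 2 and continuity of the gradient show that the answers agree under the witness condition.

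Consider the output on the event of Lemma 3.1.

- If $\|\hat\theta\|\ge\rho/2$, then $\|\nabla V(\hat\theta)\|=\sqrt\rho$. The other term has gradient bounded in terms of $J$, so $\|\nabla G(\hat\theta)\|\ge1$ for large $\rho$.
- If $\|\hat\theta\|<\rho/2$, the cutoff equals $1$ nearby, and $x=U^\top\hat\theta$ has $|x_J|\le c<1$. The index $j$ in (5) has $|x_j|<1$. Since $V$ vanishes on the ball of radius $\rho/4$, we have $|\langle u_j,\nabla V(\hat\theta)\rangle|\le4\rho^{-1/2}$. Hence $\|\nabla G(\hat\theta)\|\ge1-o(1)$.

Finally, rescale to $\alpha G_p(\beta\theta)$, where $\alpha=\min\{\delta/\delta_0,\Delta/(4J)\}$ and $\beta^2=L/(\alpha L_0)$. This instance satisfies Assumption 2.1 and has gap at most $\Delta$. Its squared gradient norm at the output is at least $(1-o(1))\alpha L/L_0$. Letting $\rho\to\infty$ and $c\to0$ gives
$$\mathcal G_R\ge\min\{2L\delta,\ \tau L\Delta/(4J)\}.$$
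This is the claim with $c_0=\tau/4$, for every $R\ge1$. □

### B.4 Upper Bounds

**Acceleration.** Let $F$ be convex with minimizer $\theta^*$. We recall the standard potential argument, with arbitrary starting points $x_0,z_0$ and weight $W_0\ge0$. Choose $a_t>0$ with $La_t^2=W_t+a_t=:W_{t+1}$, and set
$$y_t=\frac{W_tx_t+a_tz_t}{W_{t+1}},\qquad g_t=\nabla F(y_t),\qquad x_{t+1}=y_t-\frac{g_t}L,\qquad z_{t+1}=z_t-a_tg_t.$$
Each step takes one round. Smoothness and convexity give
$$W_{t+1}(F(x_{t+1})-F^*)\le W_t(F(x_t)-F^*)+a_t\langle g_t,z_t-\theta^*\rangle-\tfrac12a_t^2\|g_t\|^2.$$
The last two terms equal $\frac12\|z_t-\theta^*\|^2-\frac12\|z_{t+1}-\theta^*\|^2$. Also $\sqrt{W_{t+1}}-\sqrt{W_t}\ge1/(2\sqrt L)$. After $N\ge1$ steps,
$$F(x_N)-F^*\le\frac{W_0(F(x_0)-F^*)+\frac12\|z_0-\theta^*\|^2}{\big(\sqrt{W_0}+N/(2\sqrt L)\big)^2}.\tag{7}$$

**Proof of the upper bound in Theorem 3.3.** Let $x_0$ be the average of the points $\theta_k=\operatorname{prox}_{\gamma F^k}(0)$. Then
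$$F(x_0)\le\frac1K\sum_kF(\theta_k)\le\frac1K\sum_kF^k(\theta_k)+\delta\le F^*+\delta+\frac{B^2}{2\gamma}.$$
Letting $\gamma\to\infty$ settles $R=1$. For $R\ge2$, apply (7) with $z_0=0$, $N=R-1$ and $\sqrt{W_0}=B^2\sqrt L/(N\delta)$. As $\gamma\to\infty$, the bound tends to $(1/\delta+N^2/(2LB^2))^{-1}$. □

**Proof of the upper bound in Theorem 3.4.** Let $\theta_k$ minimize $F^k$, and put $e_k=F^k(\theta^*)-F^k(\theta_k)$. Since $F^k(\theta_k)\ge F^*-\delta$, the $e_k$ have average at most $\delta$.

Set $\gamma=1/\sqrt{\mu L}$. For a $\mu$-strongly convex, $L$-smooth $f$, the map $2\operatorname{prox}_{\gamma f}-I$ is $q$-Lipschitz (Giselsson & Boyd, 2017, Theorem 1). Starting from $z_k=\theta_k$, perform in each round
$$v_k=2\operatorname{prox}_{\gamma F^k}(z_k)-z_k,\qquad z_k\leftarrow2\bar v-v_k,$$
where a bar denotes the average over nodes. This is the FedSplit iteration (Pathak & Wainwright, 2020). Its second step is an isometry of the product space. The points $z_k^*=\theta^*+\gamma\nabla F^k(\theta^*)$ form a fixed point, and their average is $\theta^*$.

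Strong convexity gives $\|\theta_k-\theta^*\|^2\le2e_k/\mu$. Smoothness gives $\gamma^2\|\nabla F^k(\theta^*)\|^2\le2e_k/\mu$. Hence $\frac1K\sum_k\|\theta_k-z_k^*\|^2\le8\delta/\mu$, and after $n$ rounds
$$\|\bar z-\theta^*\|^2\le8\delta q^{2n}/\mu.$$

Let $N=\lceil\sqrt\kappa\rceil$. If $R>N$, take $n=R-N$ and finish with $N$ accelerated steps from $\bar z$, using $W_0=0$. By (7), the error is at most $16\delta q^{2(R-N)}$. If $R\le N$, one-shot averaging has error at most $\delta\le\delta q^{2(R-N)}$.

For $\kappa\ge4$, we have $\ln(1/q)\le4/\sqrt\kappa$ and $N\le\frac32\sqrt\kappa$. Thus $q^{-2N}\le e^{12}$, and we may take $C_0=16e^{12}$. □

**Proof of the upper bound in Theorem 3.6.** Gradient descent on $F$ with step $1/L$, returning the iterate with the smallest gradient, gives $2L\Delta/R$.

For the other bound, note that $F^1(0)-\inf F^1\le\Delta+2\delta$. Given any $\nu>0$, node 1 can therefore find $\theta_0$ with $\|\nabla F^1(\theta_0)\|\le\nu$ in the first round. The number of gradient queries is independent of $d$.

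If $K=2$, then $D=F^1-F=(F^1-F^2)/2$ is $L$-smooth and bounded by $\delta$. Comparing its values at distance $r$ along $\pm\nabla D$ gives $2r\|\nabla D\|\le2\delta+Lr^2$. Taking $r=\sqrt{2\delta/L}$ yields $\|\nabla F(\theta_0)\|\le\nu+\sqrt{2L\delta}$.

For general $K$, let $N=R-1$ and fix $r>0$. From $\theta_0^\pm=\theta_0$, run the two sequences
$$\theta_{t+1}^\pm=\theta_t^\pm\pm\frac rN\frac{\nabla F(\theta_t^\pm)}{\|\nabla F(\theta_t^\pm)\|},\qquad0\le t<N,$$
stopping if a gradient vanishes. Let $g$ be the smallest gradient norm observed. Smoothness of $F$ gives
$$F(\theta_N^+)-F(\theta_N^-)\ge2gr-Lr^2/N.$$
Both endpoints lie within $r$ of $\theta_0$. Smoothness of $F^1$ and Assumption 2.1 give
$$F(\theta_N^+)-F(\theta_N^-)\le2\delta+2\nu r+Lr^2.$$
Hence $g\le\nu+\delta/r+\frac{Lr}{2}(1+1/N)$. Optimizing $r$ gives $g\le\nu+\sqrt{2L\delta R/(R-1)}$. Letting $\nu\to0$ completes the proof. □
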